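# Finite Information Flow Is a 2-Safety Property of Multilinear Programs of Bounded Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yasuoka and Terauchi showed that it takes $\lfloor 2^q\rfloor+1$ traces to refute a bound of $q$ bits on the channel capacity of a program. Self composition can thus check one bound at a time, but this does not tell whether an infinite-state program obeys any bound at all. This paper settles that question for *multilinear programs*. These are deterministic programs that traverse a public stream or tree of unbounded size, read a secret symbol at each node, and update rational registers multilinearly, without branching on register values. We prove that, among such programs of dimension at most $d$, having finite capacity is a 2-safety property. It holds exactly when the outputs agree on an explicit family of input pairs that depends only on $d$ and the input alphabets. Consequently, the exact capacity of a multilinear program is computable, and for streams its finiteness is decidable in PSPACE. A multilinear program of infinite capacity leaks at least $\frac12\log n-O(1)$ bits on inputs of size at most $n$, and this is tight. For stream programs with quadratic updates, each individual bound remains decidable, but finiteness is undecidable.

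## 1 Introduction

A program with a high security input may reveal part of it to an attacker who chooses the low security input and watches the output. Quantitative information flow measures how much is revealed. Under the channel-capacity-based definition, the flow $\mathit{CC}(M)$ of a deterministic program $M$ is the logarithm of the largest number of outputs possible for one low security input. When inputs can be arbitrarily long, the most basic question is whether this quantity is finite.

The following programs illustrate the question. Each reads a stream of pairs of a low security bit $L$ and a high security bit $H$.

```
M1:  x := 1; y := 2;
     for each (L,H):
        if L then (x,y) := (2x+y, x+2y);
        if H then (x,y) := (y,x)
     O := x

M2:  x := 0; y := 0;
     for each (L,H):
        if L then x := x+1
        else { if H then y := x;  x := 0 }
     O := y
```

Both programs have infinitely many states and outputs. The two updates of $M_1$ commute, so $M_1$ reveals only the parity of the secret bits, and $\mathit{CC}(M_1)=1$. In $M_2$, the secret selects a block of consecutive ones in the low stream, and the output is the length of that block. An attacker who supplies blocks of different lengths learns which one was selected, so $\mathit{CC}(M_2)=\infty$.

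Yasuoka and Terauchi [24] studied the *bounding problem* of deciding whether $\mathit{CC}(M)\le q$. They proved that it is a $(\lfloor2^q\rfloor+1)$-safety property, and that no smaller number of traces suffices. It can therefore be reduced to safety verification by self composition [2, 22], but the number of copies grows without limit. Trying $q=1,2,\dots$ never terminates on a program of infinite capacity. So this method solves neither the *finiteness problem* of deciding whether $\mathit{CC}(M)<\infty$, nor the *inference problem* of computing $\mathit{CC}(M)$.

We solve both problems for multilinear programs. The class contains all stream programs with finite control and affine assignments to rational variables, such as $M_1$ and $M_2$, and their counterparts on trees. The control may depend on both inputs, but not on the rational variables. Our results are as follows.

- Among multilinear programs of dimension at most $d$, finiteness of $\mathit{CC}$ is a **2-safety** property.
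- The exact capacity of a multilinear program is computable. For stream programs, finiteness is decidable in PSPACE, with the dimension part of the input.
- On inputs of size at most $n$, a multilinear program leaks either $O(1)$ bits or at least $\frac12\log n-O(1)$ bits. The program $M_2$ attains the latter rate.
- For quadratic stream programs, the bounding problem is decidable, but the finiteness problem is not.

In algebraic terms, the stream case is the following problem. Given finite sets $\Phi_1,\dots,\Phi_s$ of rational matrices, decide whether the product sets $\Phi_{i_1}\cdots\Phi_{i_n}$ have bounded cardinality. Two problems that have been solved separately reduce to it: finiteness of rational matrix monoids [1, 13, 15], and finite valuedness of copyless streaming string transducers [9].

Section 2 defines the programs and the problems. Section 3 presents the 2-safety result and the growth bound, and Section 4 the algorithmic results. Sections 5 and 6 discuss the restrictions and related work, and Section 7 concludes. The proofs are in Appendix A.

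## 2 Preliminaries

Fix a finite ranked alphabet $\Sigma$ of low security symbols, at least one of which has arity zero, and a finite nonempty set $\Theta$ of high security symbols. A low security input $\ell$ is a finite tree over $\Sigma$. A high security input $h$ assigns a symbol of $\Theta$ to every tree address. Only the addresses present in $\ell$ are read.

**Definition 1 (Multilinear Program).** A multilinear program $M$ of dimension $d$ consists of

- a multilinear map $\mu_{a,\theta}:(\mathbb Q^d)^n\to\mathbb Q^d$ for each $\theta\in\Theta$ and each $a\in\Sigma$, where $n$ is the arity of $a$ (for $n=0$, this is a vector), and
- a linear output map $\lambda$ from $\mathbb Q^d$ to some $\mathbb Q^e$.

The value of a node with labels $a,\theta$ is $\mu_{a,\theta}$ applied to the values of its children. The output $M(h,\ell)$ is $\lambda$ applied to the value of the root. We call $M$ a *stream program* if all arities are at most one.

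The definition covers programs with $s$ control states and $r$ rational variables whose updates are affine in the variables of each child separately. Represent control state $p$ and valuation $x$ by $e_p\otimes(1,x)$, where $e_p$ is the $p$th unit vector. The dimension is then $s(r+1)$. A stream of observable symbols from $\{1,\dots,b\}$ can be recorded in one variable by $y:=by+\mathit{symbol}$.

**Definition 2 (Channel-Capacity-based QIF).** Let $M[\mathbb H,\ell]$ be the set of outputs $M(h,\ell)$ as $h$ varies, and let $|\ell|$ be the number of nodes of $\ell$. Then
$$\mathit{CC}_n(M)=\max_{|\ell|\le n}\log|M[\mathbb H,\ell]|,\qquad \mathit{CC}(M)=\sup_n \mathit{CC}_n(M).$$

Logarithms are in base 2. For inputs of size at most $n$, the quantity $\mathit{CC}_n(M)$ is the maximum over all input distributions of the Shannon-entropy-based flow [14], and also of the min-entropy-based flow [24].

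### 2.1 Bounding, Finiteness, and Inference Problems

The bounding problem and the finiteness problem are
$$B_{\mathit{CC}}=\{(M,q)\mid \mathit{CC}(M)\le q\},\qquad F_{\mathit{CC}}=\{M\mid \mathit{CC}(M)<\infty\}.$$
The inference problem asks for the number $2^{\mathit{CC}(M)}\in\mathbb N\cup\{\infty\}$.

## 3 K-Safety Property

A *trace* of $M$ is an input together with the output of $M$ on it. We use the notion of $k$-safety from [24], relative to a class of programs.

**Definition 3 ($k$-Safety Property).** A property $P$ is $k$-safety in a class $\mathcal C$ if every $M\in\mathcal C$ that violates $P$ has a set of at most $k$ traces such that every program in $\mathcal C$ with those traces violates $P$.

We now describe the pairs of inputs that detect infinite capacity. A *run* is a tree over $\Sigma\times\Theta$, that is, a low security input together with the secret symbols read on it. Its *shape* is the underlying tree over $\Sigma$. A *run context* is a run in which one leaf is replaced by a hole. Juxtaposition denotes substitution into the hole, and the empty context is allowed. For streams, contexts are words, executed from right to left.

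A *triple* $T=(E,G,F)$ consists of three run contexts of the same shape. Triples are composed componentwise. If $u$ is a node or the hole of $T$, and $V$ is a triple, then $T\langle u,V\rangle$ is the triple obtained by inserting $V$ directly above $u$.

**Definition 4 (Critical Pair).** An *$N$-pumped pair* is a pair of triples
$$(E_1,G_1,F_1)=T\langle u,V^{N}\rangle,\qquad (E_2,G_2,F_2)=T\langle u,V^{2N}\rangle .$$
For every such pair, every run context $C$, and every run $x$, the runs
$$C\,E_1^{2N}\,G_2\,F_1^{N}\,x\qquad\text{and}\qquad C\,E_1^{N}\,G_1\,F_1^{N-1}F_2\,F_1^{N}\,x$$
form an *$N$-critical pair*.

The two runs of a critical pair have the same shape, so they differ only in the secret. The definition does not refer to any program. We can now state the main result.

**Theorem 1.** *Let $d\ge1$ and $N=(512d^8)!$. There is an integer $K\ge2$, computable from $d$, $\Sigma$, and $\Theta$, such that the following are equivalent for every multilinear program $M$ of dimension at most $d$.*

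1. *$\mathit{CC}(M)<\infty$.*
2. *$M$ gives the same output on the two runs of every $N$-critical pair.*
3. *$\mathit{CC}(M)\le\log K$.*

**Theorem 2.** *In the class of multilinear programs of dimension at most $d$ over $\Sigma$ and $\Theta$, $F_{\mathit{CC}}$ is a 2-safety property. In the same class, $\mathit{CC}(M)\le q$ is a $K$-safety property for every $q\ge 0$, with $K$ independent of $q$.*

Condition 2 is non-interference restricted to a fixed set of input pairs. For an example, consider $M_2$. Let $T$ read a single low symbol $0$, and let $V$ read a low symbol $1$ before it. Let the secret bit at the $0$ be set in $G$ but not in $E$ or $F$. The resulting critical pair has outputs $2N$ and $N$. These two traces prove that the capacity is infinite.

The proof rests on the following picture. Suppose that the low input is a sequence of segments. The secret follows a pattern $F$ for some segments, passes through a segment $G$, and then follows a pattern $E$. If the time of this switch can be read from the output, the leak is unbounded. We show that every multilinear program with many outputs leaks in this way. Moreover, $E$ and $F$ can be chosen to act invertibly on the relevant subspaces, so that the effect of the switch is described by the *offset* $GF^{-1}$. Condition 2 implies that pumping does not change offsets. An argument with algebraic groups then shows that only boundedly many offsets exist.

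### 3.1 Growth of the Information Flow

The same analysis shows that an infinite leak cannot be arbitrarily slow.

**Theorem 3.** *If $M$ is a multilinear program with $\mathit{CC}(M)=\infty$, then $\mathit{CC}_n(M)\ge\frac12\log n-O(1)$, where the constant depends on $M$. The bound is tight, since $\mathit{CC}_n(M_2)=\frac12\log n+O(1)$.*

## 4 Complexities for Multilinear Programs

In this section, the alphabets and the dimension are part of the input, and coefficients are written in binary.

**Theorem 4.** *There is an algorithm that computes $2^{\mathit{CC}(M)}\in\mathbb N\cup\{\infty\}$ for a given multilinear program $M$. For multilinear stream programs, $F_{\mathit{CC}}$ is in PSPACE.*

The first part uses condition 3 of Theorem 1, which says when the search for a bound may stop. The second part tests condition 2 directly.

### 4.1 Quadratic Programs

A *quadratic stream program* is defined like a multilinear stream program, except that its updates and its output are given by polynomials of degree at most two.

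**Theorem 5.** *For quadratic stream programs, $B_{\mathit{CC}}$ is decidable for rational $q$, but $F_{\mathit{CC}}$ is undecidable.*

Yasuoka and Terauchi describe inference as a harder problem than bounding [24]. Theorem 5 gives a class in which the difference is one of computability. It also shows that Theorem 4 fails already at degree two.

## 5 Discussion

### 5.1 Bounding the Dimension

Some restriction on the class is needed in Theorem 2. Any finite set of traces of a multilinear program also belongs to a multilinear program of finite capacity: add finite control that outputs zero on all larger inputs.

Bounding the dimension is a much weaker restriction than bounding the input domains, which is discussed in [24]. Inputs, coefficients, and register values all remain unbounded. The constants $N$ and $K$ are very large, however, and we do not claim that the algorithms are practical. We also do not know whether the PSPACE bound is tight.

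### 5.2 Low Security Inputs

Suppose that the low input carries only a length, and that each secret symbol multiplies a matrix-valued register by a generator or by the identity. Then $F_{\mathit{CC}}$ asks whether a matrix monoid is finite. In this case it is known that an infinite monoid contains a single element with infinitely many powers (see [15]).

With general low security inputs, repeating a single segment is not enough. For each word $v$, the program $M_2$ has boundedly many outputs on the low streams $v^n$. This is why critical pairs are pumped at two nested levels.

## 6 Related Work

The bounding problem and its $k$-safety bounds are due to Yasuoka and Terauchi [24]. Heusser and Malacaria [11] check individual capacity bounds by self composition. For boolean programs with loops or recursion, the complexity of bounding is studied in [5, 6]. The input domains there are finite, so the capacity is always finite. Mestel [16] determines the growth rate of the flow in deterministic finite-state interactive systems.

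In automata theory, finite capacity corresponds to *finite valuedness*, with the secret resolving the nondeterminism. Weber [23] decided it for finite transducers. Seidl [20] decided it for bottom-up tree transducers, which may copy and are therefore not covered by our model. Filiot, Jecker, Löding, Muscholl, Puppis, and Winter [9] decided it for copyless streaming string transducers, answering a question from 2011. Their work is the closest to ours. Our switching patterns and offsets are analogues of the loop patterns and delays in [9, 23], and $M_2$ is a familiar kind of example there.

Streaming string transducers are a special case of multilinear programs. Encode each string variable as an affine $2\times2$ matrix and take the tensor product of these matrices. Copyless updates become linear, and rejecting runs output zero. Theorem 4 thus recovers the decidability result of [9], though not its complexity bound, because the dimension is exponential. The proofs in [9] use a finite monoid of update skeletons and combinatorics on words. These tools do not apply to arbitrary rational matrices, where cancellation can occur.

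Finiteness of rational matrix monoids was decided by Mandel and Simon [15] and Jacob [13], and was recently placed in PSPACE [1]. Theorem 4 extends that bound to products of sets of matrices.

Several of our tools have precedents. Lemma 4 is a variant of Reutenauer's pumping lemma [18], and similar rank arguments appear in [12]. Lemma 5 follows a classical argument of Minkowski (see [21]). Lemma 6 is a Burnside-type statement for ratios, related to work on the determinization of weighted automata [3, 25] and on quotients of matrix semigroups [10]. The simulation in Theorem 5 adapts the polynomial encodings of reset counters in [4, 12].

## 7 Conclusion

Refuting a given capacity bound takes a number of traces that is exponential in the bound. We have shown that, for multilinear programs of bounded dimension, two traces suffice to refute all bounds at once. The underlying characterization makes the capacity of multilinear programs computable and gives the slowest possible rate of an unbounded leak. With quadratic updates, individual bounds can still be checked, but the capacity can no longer be computed.

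## A Proofs

**Notation.** A run has a value in $\mathbb Q^d$, and a run context acts as a $d\times d$ matrix. In algebraic expressions, a run or run context stands for its value or matrix. A triple $T=(E,G,F)$ has the block diagonal matrix $[T]=E\oplus G\oplus F$. By multilinearity, $[T\langle u,V\rangle]$ is a linear function of $[V]$ for fixed $T$ and $u$.

Closures and density refer to the Zariski topology over $\mathbb C$. We use the fact that the closure in $\mathrm{GL}_r(\mathbb C)$ of a nonempty subsemigroup is a group [7].

**Reduced programs.** Let $\mathcal R$ be the span of the values of all runs. Let $\mathcal Z$ be the space of those $v\in\mathcal R$ with $\lambda Cv=0$ for all run contexts $C$. The maps of $M$ descend to $\mathcal R/\mathcal Z$, which gives a program with the same traces and no larger dimension. In proving Theorems 1 and 3, we therefore assume that $\mathcal R=\mathbb Q^d$ and $\mathcal Z=0$. Dimension zero is trivial, so we assume $d\ge1$.

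There are then $d^2$ linear functionals that together determine any $d\times d$ matrix $Y$, each of which is a coordinate of $\lambda CYx$ for a fixed run context $C$ and a fixed run $x$. We call them *observations*. If run contexts of a common shape $c$ give $m$ different values under one observation, then $M$ has at least $m$ outputs on a low input of size $|c|+O(1)$. Also, condition 2 of Theorem 1 is equivalent to the matrix identity
$$E_1^{2N}G_2F_1^N=E_1^NG_1F_1^{N-1}F_2F_1^N\quad\text{for all $N$-pumped pairs.}\tag{1}$$

**Lemma 1.** *Let $(a_n)_{n\ge1}$ satisfy a linear recurrence over $\mathbb Q$ of order at most $D$, and let $N$ be a positive multiple of $(2D^4)!$. Then $(a_{Nn})_{n\ge1}$ is identically zero or has at most $\zeta(D)$ zeros, where $\zeta(D)$ depends only on $D$.*

*Proof.* For $n>D$ we have $a_n=\sum_ip_i(n)\alpha_i^n$, where the $p_i$ are polynomials and the $\alpha_i$ are nonzero algebraic numbers of degree at most $D$. A root of unity of order $t$ has degree at least $\sqrt{t/2}$. So if $\alpha_i/\alpha_j$ is a root of unity, its order is at most $2D^4$ and divides $N$. Hence $(a_{Nn})$ is non-degenerate, meaning that no ratio of two distinct characteristic roots is a root of unity. Schmidt [19] proved that the number of zeros of a nonzero non-degenerate complex recurrence sequence is bounded in terms of its order. ∎

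**Lemma 2.** *If $\mathit{CC}(M)<\infty$ and $N$ is a positive multiple of $(512d^8)!$, then (1) holds.*

*Proof.* Since the observations determine matrices, there is a $k$ such that the run contexts of any one shape have at most $k$ different matrices. Let $(E_n,G_n,F_n)=T\langle u,V^{Nn}\rangle$ for $n\ge1$. For $\mathbf n=(n_1,\dots,n_m)$, put
$$\Pi_i(\mathbf n)=E_{n_1}\cdots E_{n_{i-1}}\,G_{n_i}\,F_{n_{i+1}}\cdots F_{n_m}\qquad(1\le i\le m).$$
For fixed $\mathbf n$, these run contexts have the same shape.

Take $m=k+1$. By Lemma 1 with $D=3d$, each entry of $\Pi_i-\Pi_j$, as a function of any one variable, is identically zero or has finitely many zeros. Suppose that no difference $\Pi_i-\Pi_j$ with $i<j$ vanishes identically. Then we can choose $n_1,n_2,\dots$ in turn so that no difference vanishes identically in the remaining variables. This produces $k+1$ different matrices, a contradiction. So $\Pi_i=\Pi_j$ identically for some $i<j$.

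For $a,p,b\ge1$, define
$$s(a,p,b)=\sum_{\mathbf n\in\{1,2\}^{a+p+b+1}}\|\Pi_{a+1}(\mathbf n)-\Pi_{a+p+1}(\mathbf n)\|^2,$$
where $\|\cdot\|^2$ is the sum of the squares of the entries. We may multiply the identity $\Pi_i=\Pi_j$ by further $E$'s on the left and $F$'s on the right, and apply it repeatedly. Hence $s(a,p,b)=0$ whenever $a,b\ge k$ and $j-i$ divides $p$.

The difference in the sum factors into block matrices as
$$E_{n_1}\cdots E_{n_a}\begin{pmatrix}G_{n_{a+1}}&E_{n_{a+1}}\end{pmatrix}\Big(\prod_{l=a+2}^{a+p}F_{n_l}\oplus E_{n_l}\Big)\begin{pmatrix}F_{n_{a+p+1}}\\-G_{n_{a+p+1}}\end{pmatrix}F_{n_{a+p+2}}\cdots F_{n_{a+p+b+1}}.$$
Summing its Kronecker square over $\mathbf n$ gives a product $\mathbf E^a\mathbf L\mathbf D^{p-1}\mathbf R\mathbf F^b$ of fixed rational matrices with at most $4d^2$ rows and columns. The number $s(a,p,b)$ is a linear functional of this product. So in each variable, $s$ satisfies a recurrence of order at most $4d^2$.

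Applying Lemma 1 to the three variables in turn gives $s(N,N,N)=0$. The summand with $n_{2N+1}=2$ and all other $n_l=1$ yields (1). ∎

We now define offsets. A square matrix $A$ is *stable* if $\operatorname{rank}A^2=\operatorname{rank}A$. The matrices with the same image and kernel as a stable $A$ form a group $\mathbb G_A$. Restriction to $\operatorname{im}A$ identifies this group with $\mathrm{GL}(\operatorname{im}A)$.

**Definition 5 (Offset).** An *anchor* is a pair $(A,B)$ of run contexts of the same shape whose matrices are stable. Given an anchor and a triple $T=(E,G,F)$, let
$$\hat T=(\hat E,\hat G,\hat F)=(AEA,\ AGB,\ BFB).$$
We call $T$ *good* if $\hat E\in\mathbb G_A$ and $\hat F\in\mathbb G_B$. The *offset* of a good triple is $X(T)=\hat G\hat F^{-1}$, where the inverse is taken in $\mathbb G_B$.

Both $\hat G$ and $X(T)$ lie in the space
$$W=\{Y\mid \operatorname{im}Y\subseteq\operatorname{im}A,\ \ker Y\supseteq\ker B\}.$$
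The group $\mathbb G_A$ acts on $W$ from the left and $\mathbb G_B$ from the right, so their elements can be cancelled in equations in $W$.

Put $g(T)=\det(\hat E|_{\operatorname{im}A})\det(\hat F|_{\operatorname{im}B})$. Then $T$ is good exactly when $g(T)\ne0$. By Cramer's rule, $X(T)=f(T)/g(T)$, where $g$ and the entries of $f$ are polynomials of degree at most $2d$ in the entries of $[T]$.

We say that *offsets are $N$-invariant* if $X(T_1)=X(T_2)$ for every anchor and every $N$-pumped pair $(T_1,T_2)$ of good triples.

**Lemma 3.** *If (1) holds, then offsets are $N$-invariant.*

*Proof.* Write $\hat T_i=(E_i,G_i,F_i)$. The pair $(\hat T_1,\hat T_2)$ is $N$-pumped. So is $(\hat T_1,\hat T_1)$, with $V$ empty. Apply (1) to both pairs, and cancel $E_1^N$ on the left and $F_1^N$ on the right. This gives
$$E_1^NG_2=G_1F_1^{N-1}F_2,\qquad E_1^NG_1=G_1F_1^N.$$
Therefore $E_1^NG_2F_2^{-1}=G_1F_1^{N-1}=E_1^NG_1F_1^{-1}$. Cancel $E_1^N$ once more. ∎

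The next three lemmas concern matrices only. All bounds in Lemmas 4 to 9 are computable, as their proofs show.

**Lemma 4.** *Fix $D$ and $k$, and let $n$ be large enough in terms of them. For any rational $D\times D$ matrices $Y_1,\dots,Y_n$, there are indices $0\le t_0<\dots<t_k\le n$, an integer $r$ with $0\le r\le D$, and rational matrices $U_i$ of size $D\times r$ and $R_i$ of size $r\times D$, such that*

- *$Y_{t_i+1}\cdots Y_{t_j}=U_iR_j$ for $i<j$, and*
- *$R_iU_i=I$, and $R_iU_j$ is invertible for all $i,j$.*

*Proof.* By Ramsey's theorem, we can find positions $s_{-1}<s_0<\dots<s_{k'+1}$, with $k'$ as large as we wish, such that all products $Y(i,j)=Y_{s_i+1}\cdots Y_{s_j}$ with $i<j$ have the same rank $r$. Choose $P,Q$ with $PY(-1,k'+1)Q=I_r$. For $0\le i\le k'$, put
$$R_i=PY(-1,i),\qquad U_i=Y(i,k'+1)Q.$$
Then $R_iU_i=I$, and $R_iY(i,j)U_j=I$ for $i<j$. Since $Y(i,j)$ has rank $r$, the latter equation implies
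$$Y(i,j)=Y(i,j)\,U_jR_i\,Y(i,j)=U_iR_j.$$

The matrix $(\det R_iU_j)_{i,j}$ has unit diagonal, and its rank is at most $2^D$ by the Cauchy–Binet formula. Colour each pair $i<j$ according to which of the entries $(i,j)$ and $(j,i)$ vanish. Take a homogeneous set of more than $\max(k,2^D)$ indices. No entry vanishes on this set, since otherwise it would give a nonsingular triangular submatrix of size greater than $2^D$. Keep $k+1$ of these indices. ∎

**Lemma 5.** *Let $\mathbf H$ be the closure of a finitely generated subgroup $\Gamma$ of $\mathrm{GL}_r(\mathbb Q)$, and let $\mathbf H^\circ$ be its identity component. Then $[\mathbf H:\mathbf H^\circ]\le6^{r^2}$.*

*Proof.* Let $\kappa$ be the index. The group $\Gamma$ maps onto $\mathbf H/\mathbf H^\circ$. Also, $\Gamma\cap\mathbf H^\circ$ is dense in $\mathbf H^\circ$, so $\mathbf H^\circ$ is defined by rational equations.

Let $p>\kappa$ be a prime that divides no denominator of the generators or their inverses. Suppose that $\gamma\in\Gamma$ and $\gamma\equiv I\pmod p$. Then $\gamma^{p^n}\equiv I\pmod{p^{n+1}}$. Choose $a_n$ with $\kappa a_n\equiv1\pmod{p^n}$. The matrices $\gamma^{\kappa a_n}$ lie in $\mathbf H^\circ$ and converge $p$-adically to $\gamma$. Hence $\gamma\in\mathbf H^\circ$.

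It follows that $\kappa$ divides $|\mathrm{GL}_r(\mathbb F_p)|$, and therefore divides $\prod_{i=1}^r(p^i-1)$. By Dirichlet's theorem, we can take $p\equiv2$ modulo the odd part of $\kappa$ and $p\equiv3$ modulo its 2-part. Thus $\kappa$ divides $\prod_{i=1}^r(2^i-1)(3^i-1)\le6^{r^2}$. ∎

**Lemma 6.** *For all $D$ and $\delta$, there is an $n_0$ with the following property. Let $\mathcal S$ be a monoid of rational $D\times D$ matrices. Let $\varphi=f/g$, where $f,g$ are rational polynomials of degree at most $\delta$ in the matrix entries, and call $\varphi$ defined where $g\ne0$. Suppose that, for some $N\ge1$,*
$$\varphi(PV^NQ)=\varphi(PV^{2N}Q)$$
*for all $P,V,Q\in\mathcal S$ for which both sides are defined. If $Y_1,\dots,Y_n\in\mathcal S$ with $n\ge n_0$, and $\varphi(Y_1\cdots Y_n)$ is defined, then some nonempty block of consecutive factors can be deleted so that $\varphi$ remains defined and keeps its value.*

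*Proof.* Apply Lemma 4 with a value of $k$ to be fixed below. For $0<i,j<k$, put
$$Z_{ij}=(Y_1\cdots Y_{t_i})(Y_{t_j+1}\cdots Y_n).$$
Each $Z_{ii}$ is the whole product. Let $y_0$ be its value under $\varphi$. We need $i<j$ with $\varphi(Z_{ij})=y_0$.

We first bound the number of values $\varphi(Z_{ij})$ independently of $k$. Let $\sigma=R_kU_0$. The map $\iota(\gamma)=U_0\gamma\sigma^{-1}R_k$ on $\mathrm{GL}_r$ is multiplicative. Define
$$\gamma_{ij}=R_iU_j\sigma,\qquad \psi(\gamma)=\varphi\big(Y_1\cdots Y_{t_0}\,\iota(\gamma)\,Y_{t_k+1}\cdots Y_n\big).$$
Then $\iota(\gamma_{ij})=(U_0R_i)(U_jR_k)\in\mathcal S$ and $\psi(\gamma_{ij})=\varphi(Z_{ij})$. Let $\Gamma^+$ be the semigroup generated by the $\gamma_{ij}$. Its closure $\mathbf H$ is a group, so it is also the closure of the group that they generate.

Write $\alpha\sim\beta$ if $\psi(\alpha)=\psi(\beta)$ or one of the two is undefined. This is a closed condition. Indeed, it reads $g_\alpha g_\beta(f_\alpha g_\beta-f_\beta g_\alpha)=0$, where $f_\alpha$ and $g_\alpha$ are the numerator and denominator of $\psi(\alpha)$.

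By hypothesis, $\alpha\gamma^N\sim\alpha\gamma^{2N}$ for all $\alpha,\gamma\in\Gamma^+$. By density, this holds for all $\alpha,\gamma\in\mathbf H$. Replacing $\alpha$ by $\alpha\gamma^{-N}$ gives $\alpha\sim\alpha\gamma^N$. The $N$th power map on $\mathbf H^\circ$ has invertible differential at the identity, so its image is dense in $\mathbf H^\circ$. Hence $\alpha\sim\alpha\eta$ for all $\alpha\in\mathbf H$ and $\eta\in\mathbf H^\circ$. That is, $\psi$ takes at most one value on each component of $\mathbf H$. By Lemma 5, the set $\mathcal Y$ of defined values $\varphi(Z_{ij})$ has at most $6^{D^2}$ elements.

Now consider the polynomial
$$\pi=g\prod_{y\in\mathcal Y\setminus\{y_0\}}(f-yg).$$
We have $\pi(Z_{ij})\neq0$ exactly when $\varphi(Z_{ij})$ is defined and equals $y_0$. In particular, the matrix $(\pi(Z_{ij}))_{i,j}$ has no zero on its diagonal. Its $(i,j)$ entry is a polynomial of degree at most $\delta6^{D^2}$ in the entries of $Y_1\cdots Y_{t_i}$, with coefficients that depend only on $j$. So its rank is at most the number of monomials of at most that degree in $D^2$ variables. Choose $k-1$ larger than this number. Then the matrix is singular, so it is not triangular, and $\pi(Z_{ij})\ne0$ for some $i<j$. ∎

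**Lemma 7.** *There is an $m_0$, depending only on $d$, $\Sigma$, and $\Theta$, such that if offsets are $N$-invariant for some $N$, then every anchor has at most $m_0$ offsets.*

*Proof.* Fix an anchor, an entry $\varphi$ of $X$, and a value that $\varphi$ attains. Let $T$ be a good triple with the fewest nodes that attains this value. Take $n_0$ from Lemma 6 with $D=3d$ and $\delta=2d$.

Suppose that $T=T'\langle u,V_1\cdots V_{n_0}\rangle$ with all $V_i$ nonempty. The function $V\mapsto\varphi(T'\langle u,V\rangle)$ is a ratio of polynomials of degree at most $2d$ in $[V]$. It satisfies the hypothesis of Lemma 6 on the monoid of all $[V]$, because $T'\langle u,PV^NQ\rangle$ and $T'\langle u,PV^{2N}Q\rangle$ form an $N$-pumped pair. So some of the $V_i$ can be deleted, which contradicts the choice of $T$.

Hence the hole of $T$ has depth less than $n_0$, and every subtree that does not contain the hole has height less than $n_0$. So $T$ has height at most $2n_0$. If $\tau$ is the number of triples of height at most $2n_0$, then each entry of $X$ takes at most $\tau$ values. Take $m_0=\tau^{d^2}$. ∎

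It remains to show that many outputs force many offsets. For a run context $C$ and a tree $t$ over $\Sigma$, let $\nu(C,t)$ be the number of values $Cx$ as $x$ ranges over the runs of shape $t$.

**Lemma 8.** *For all $m,K'\ge2$, there is a $K''$, depending only on $m,K',d,\Sigma,\Theta$, with the following property. If $\nu(C,t)\ge K''$, then $t$ has a decomposition $t=c\,t'$ such that*

1. *$\nu(CE,t')\ge K'$ for some run context $E$ of shape $c$, and*
2. *the values $CG^{(1)}y,\dots,CG^{(m)}y$ are distinct for some run $y$ of shape $t'$ and some run contexts $G^{(j)}$ of shape $c$.*

*Proof.* Let $\alpha\ge1$ bound the arities, and put $K''=m|\Theta|(K')^{d\alpha}$. For a node $v$ of $t$, write $t=c_vt_v$, where $t_v$ is the subtree at $v$. Call two runs $x,x'$ of shape $t_v$ equivalent if $CEx=CEx'$ for all $E$ of shape $c_v$. Let $e(v)$ be the number of classes. At the root, $e(v)=\nu(C,t)$.

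The class of a run is determined by its root label and the classes at the children. So $e(v)\le|\Theta|\prod_we(w)$, where $w$ ranges over the children of $v$. Choose a lowest node $v$ with $e(v)\ge(K')^d$. Then $e(v)\le|\Theta|(K')^{d\alpha}$. Take $c=c_v$ and $t'=t_v$.

The common kernel of the matrices $CE$ is already the common kernel of at most $d$ of them. These matrices distinguish all $e(v)$ classes, so one of them gives at least $K'$ values. This proves the first claim.

Every value counted by $\nu(C,t)$ has the form $CGy$, where $y$ is one of $e(v)$ class representatives. Some representative therefore accounts for at least $m$ values. This proves the second claim. ∎

**Lemma 9.** *For every $m\ge2$, there is a $K$, depending only on $m,d,\Sigma,\Theta$, such that if $\mathit{CC}(M)>\log K$, then some anchor has at least $m$ offsets.*

*Proof.* Let $n$ be large enough for Lemma 4 with $D=2d$ and $k=3$. Choose $n_1$ large in terms of $n,m,d$, and then choose $K$ large enough to allow $n_1$ successive applications of Lemma 8.

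*Step 1: many segments with many choices.* Start with the empty context and a low input $t$ with more than $K$ outputs. Repeated use of Lemma 8 gives a decomposition $t=c_1\cdots c_{n_1}t'$, run contexts $E_i,G_i^{(1)},\dots,G_i^{(m)}$ of shape $c_i$, and runs $y_i$ of shape $c_{i+1}\cdots c_{n_1}t'$. For each $i$, the $m$ vectors
$$E_1\cdots E_{i-1}G_i^{(j)}z\qquad(1\le j\le m)$$
are distinct when $z=y_i$. For each pair of these vectors, choose a coordinate in which they differ at $z=y_i$, and multiply the differences. The result is a polynomial $\pi_i(z)$ of degree at most $m^2$. It is nonzero at $y_i$, and the $m$ vectors are distinct wherever it is nonzero.

*Step 2: making the lower parts agree.* Let $\Delta$ be the dimension of the space of polynomials of degree at most $m^2$ on $\mathbb Q^d$. We maintain a set $I$ of indices and a position $s\ge\max I$, with $\pi_i(y_i)\ne0$ for all $i\in I$. Initially $I=\{1,\dots,n_1\}$ and $s=n_1$. One round consists of the following operations.

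- For $i\in I$, write $y_i=D_iz_i$, where $z_i$ has shape $c_{s+1}\cdots c_{n_1}t'$. On the space of polynomials above, the evaluation functionals at the points $z_i$ are spanned by at most $\Delta$ of them. Each polynomial $z\mapsto\pi_i(D_iz)$ is nonzero at one of these spanning points. So there is a run $z^*$ among the $z_i$ such that $\pi_i(D_iz^*)\ne0$ for at least $|I|/\Delta$ indices $i$. Keep only those indices, and replace each remaining $y_i$ by $D_iz^*$.
- Let $i$ be the largest index kept. Record the *block* $c_i\cdots c_s$, together with the run context $E_i\cdots E_s$ and the $m$ run contexts $G_i^{(j)}D_i$. Remove $i$ from $I$, and set $s=i-1$.

If $n_1$ is large enough, we can perform $n+1$ rounds. The run $z^*$ of each round after the first has the form $Fz'$, where $z'$ is the run $z^*$ of the previous round and $F$ has the shape of the block recorded in that round. This assigns a run context $F$ to each of the first $n$ blocks.

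These blocks are consecutive in $t$. Number them $1,\dots,n$ from top to bottom, and reuse the names $E_i$, $G_i^{(j)}$, and $F_i$ for the run contexts on block $i$. By construction, for each $i$, the matrices
$$E_1\cdots E_{i-1}\,G_i^{(j)}\,F_{i+1}\cdots F_n\qquad(1\le j\le m)\tag{2}$$
are distinct.

*Step 3: finding the anchor.* Apply Lemma 4 with $k=3$ to the matrices $E_i\oplus F_i$. Put
$$A=E_{t_0+1}\cdots E_{t_3},\qquad B=F_{t_0+1}\cdots F_{t_3}.$$
Both $A\oplus B=U_0R_3$ and its square have rank $r$. So $A$ and $B$ are stable, and $(A,B)$ is an anchor. The matrix $U_0R_1$ has the same image as $U_0R_3$, and $U_2R_3$ has the same kernel as $U_0R_3$. Therefore
$$\operatorname{im}(E_{t_0+1}\cdots E_{t_1})=\operatorname{im}A,\qquad \ker(F_{t_2+1}\cdots F_{t_3})=\ker B.$$
It follows that the matrices
$$G^{(j)}=E_{t_0+1}\cdots E_{t_2-1}\,G_{t_2}^{(j)}\,F_{t_2+1}\cdots F_{t_3}$$
lie in $W$. They are distinct by (2). The triples $(A,G^{(j)},B)$ are good, and their offsets $AG^{(j)}B^{-2}$ are distinct by cancellation in $W$. ∎

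**Theorem 1.** *Conditions 1, 2, and 3 are equivalent.*

*Proof.* Lemma 2 shows that 1 implies 2. If 2 holds, then by Lemmas 3 and 7, every anchor has at most $m_0$ offsets. Lemma 9 with $m=m_0+1$ then gives 3. Since reduction may lower the dimension, we take for $K$ the largest of 2 and the constants obtained for the dimensions $1,\dots,d$. Clearly 3 implies 1. ∎

**Theorem 2.** *In dimension at most $d$, $F_{\mathit{CC}}$ is 2-safety, and every bound is $K$-safety.*

*Proof.* If $\mathit{CC}(M)=\infty$, then $M$ has different outputs on some critical pair. By Theorem 1, every program in the class with these two traces has infinite capacity.

Now suppose that $\mathit{CC}(M)>q$. If $q\ge\log K$, then $\mathit{CC}(M)=\infty$, and the same two traces refute the bound. Otherwise, take $\lfloor2^q\rfloor+1\le K$ traces with a common low input and distinct outputs. ∎

**Theorem 3.** *Infinite capacity implies $\mathit{CC}_n(M)\ge\frac12\log n-O(1)$, and $M_2$ attains this rate.*

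*Proof.* Let $D$ be the dimension of the space of polynomials of degree at most $2d$ in the entries of a $3d\times3d$ matrix. Note that $D\ge d^2+1$. For such a polynomial $\pi$, the sequence $\pi([V]^n)$ satisfies a recurrence of order at most $D$, because $\pi(Y)\mapsto\pi([V]Y)$ is a linear operator on that space. In this proof, let $N=(2D^4)!$ and $\zeta=\zeta(D)\ge1$.

By Lemmas 7 and 9, offsets are not $N$-invariant. So there are an anchor and triples $T_n=T\langle u,V^{Nn}\rangle$ such that $T_1,T_2$ are good and $X(T_1)\ne X(T_2)$.

For a good triple $S=(E,G,F)$, define $\rho_S\in\mathrm{GL}(W)$ by $\rho_S(Y)=\hat EY\hat F^{-1}$. For good triples $S_1,\dots,S_l$, we have
$$\hat E_1\cdots\hat E_{i-1}\,\hat G_i\,\hat F_{i+1}\cdots\hat F_l=\big(\rho_{S_1}\cdots\rho_{S_{i-1}}X(S_i)\big)\,\Phi,\qquad\Phi=\hat F_1\cdots\hat F_l\in\mathbb G_B.\tag{3}$$
The run contexts on the left have the same shape for all $i$. Let $m\ge2$.

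*Case 1: $\rho_S^NX(S)\ne X(S)$ for some good $S$.* Use $Nm+1$ copies of $S$ in (3). We obtain the matrices $(\rho_S^{Nn}X(S))\Phi$ for $1\le n\le m$, on a shape of size $O(m)$. The first two differ, so some observation distinguishes them. Apply Lemma 1 to this observation of the sequence minus an arbitrary constant. It shows that each value occurs at most $\zeta$ times. So there are at least $m/\zeta$ outputs on an input of size $O(m)$.

*Case 2: $\rho_S^NX(S)=X(S)$ for all good $S$.* Let $S=(E,G,F)$ and $S'=(E',G',F')$ be good. The triple $(EA^2E',\,GB^2F',\,FB^2F')$ is good, its offset is $X(S)$, and its operator is $\rho_S\rho_{S'}$. Thus the operators form a semigroup, and $(\rho_S\gamma)^N$ fixes $X(S)$ for every $\gamma$ in this semigroup. The same holds for every $\gamma$ in its closure, which is a group. Taking $\gamma=\rho_S^{-1}\rho_{S'}$ shows that $\rho_{S'}^N$ fixes $X(S)$ for all good $S,S'$.

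Since $g(T_1)\ne0$, Lemma 1 shows that all but at most $\zeta$ of the $T_n$ are good. In (3), use $N$ consecutive copies of $T_n$ for each $n\le m$ for which $T_n$ is good. The shape has size $O(m^2)$. Taking $i$ to be the first copy of $T_n$ gives the matrix $X(T_n)\Phi$. Some observation $o$ distinguishes $X(T_1)\Phi$ from $X(T_2)\Phi$. For every $y\in\mathbb Q$, the sequence
$$o\big(f(T_n)\Phi\big)-y\,g(T_n)$$
is then not identically zero, so it has at most $\zeta$ zeros by Lemma 1. Hence there are at least $(m-\zeta)/\zeta$ outputs on an input of size $O(m^2)$.

Both cases give the lower bound. The outputs of $M_2$ are $0$ and the lengths of the completed blocks. The largest number of different block lengths in a stream of length $n$ is $\Theta(\sqrt n)$, which proves tightness. ∎

**Theorem 4.** *The capacity of a multilinear program is computable, and $F_{\mathit{CC}}$ is in PSPACE for multilinear stream programs.*

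*Proof.* By Theorem 1, to compute the capacity it suffices to decide, for each $k\le K$, whether some low input has $k+1$ outputs. Consider $k+1$ runs of a common shape, with values $v_0,\dots,v_k$. Their outputs are distinct exactly when the polynomial $\pi=\prod_{i<j}\|\lambda v_i-\lambda v_j\|^2$ is nonzero.

Form the vector of all monomials of degree at most $\deg\pi$ in $(v_0,\dots,v_k)$. At each node, this vector is a multilinear function of the corresponding vectors at the children. Consider the span of these vectors over all shapes of height at most $n$. Once it fails to grow from $n$ to $n+1$, it never grows again. Since $\pi$ is a linear functional of the vector, it suffices to test the shapes whose height is at most the number of monomials.

For a stream program, we search for a violation of condition 2. Pumped pairs now have the form $(PV^NQ,\,PV^{2N}Q)$, and the run $x$ has the form $C'z$ for a leaf $z$. For fixed $z$, each coordinate of the difference of the two outputs is a polynomial of degree $O(N^2)$ in the matrices of the five words $C,P,V,Q,C'$. Apply the span argument to one word at a time. If the difference is ever nonzero, then it is nonzero for words of length at most $N^{O(d^2)}$, which is $2^{\mathrm{poly}(d)}$.

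Multiply all coefficients of $M$ by a common denominator. The two runs have equal length, so both outputs are scaled by the same factor. A nonzero difference on such words is then an integer with exponentially many bits. It is therefore nonzero modulo some prime with polynomially many bits.

A nondeterministic machine guesses a modulus of that length and guesses the five words letter by letter, storing only their matrices modulo the modulus. It evaluates the two outputs by repeated squaring and accepts if they differ. This takes polynomial space. The claim follows from Savitch's theorem. ∎

**Theorem 5.** *For quadratic stream programs, $B_{\mathit{CC}}$ is decidable for rational $q$, but $F_{\mathit{CC}}$ is undecidable.*

*Proof.* Self composition with $\lfloor2^q\rfloor+1$ copies reduces $B_{\mathit{CC}}$ to the assertion that the product of the squared distances between the outputs is always zero. Validity of a polynomial equality assertion is decidable for programs with polynomial assignments and nondeterministic branching [17].

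For the second claim, consider finite automata with counters $c_1,\dots,c_r$, initially zero, in which each transition increments a counter, decrements a positive counter, or resets a counter to zero. It is undecidable whether the counters are bounded over all computations. This is the boundedness problem for reset nets [8], with each net transition split into elementary steps.

Given such an automaton, we build a program whose low symbols are the transitions and whose high symbols are bits. Its variables are the counters, a variable $y$, and a variable $w_p$ for each state $p$. Initially, $w_p=1$ for the initial state, and all other variables are zero. On a transition from $p$ to $p'$, the program does the following.

- It sets $w_{p'}$ to the old value of $w_pc_i$ if the transition decrements $c_i$, and to the old value of $w_p$ otherwise. It sets all other $w$ variables to zero.
- It performs the counter operation without any test.
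- If the secret bit is set, it assigns $y:=\sum_ic_i$.

The output is $y\sum_pw_p$. All of these expressions have degree at most two.

If the low stream is not a legal computation, then all $w_p$ become zero at the first illegal step and stay zero, so the only output is $0$. If it is legal, then $\sum_pw_p$ is positive and independent of the secret. The outputs then correspond to the values of $\sum_ic_i$ along the computation. This sum starts at zero and rises by at most one per step, so the number of outputs is one more than its maximum. Hence the capacity is finite exactly when the counters are bounded. ∎
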